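# A Short Proof That Optimal Sanitization Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The owner of a transaction database may wish to release it only after certain sensitive itemsets have been made infrequent. Atallah, Bertino, Elmagarmid, Ibrahim and Verykios showed that it is NP-hard to do this by deleting items from transactions while losing as few members as possible of a given family of non-sensitive frequent itemsets.

This paper proves their theorem in a few lines. When the number of transactions equals the support threshold, one deletion of an item makes every itemset containing it infrequent, and Hitting Set becomes a special case. The proof works for every fixed positive threshold, with sensitive itemsets of size two and non-sensitive itemsets of size one. With two more transactions, the same construction shows that deciding whether any loss is necessary is NP-hard. We also give a short proof, at threshold two, for the variant in which whole transactions are deleted.

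## 1 Introduction

A database can disclose patterns that its owner regards as confidential even when no single record is secret. For association rules, one remedy is to alter the data until the itemsets behind the sensitive rules are too rare to be mined. This is called *sanitization*. It may also destroy harmless patterns, and one would like to keep that damage to a minimum.

The main theorem of Atallah et al. [2, Theorem 2] says that minimizing the damage is NP-hard when items may be deleted from individual transactions. Their reduction from Hitting Set represents the choice of an element by the choice of a *transaction* to modify. A transaction can be modified in many ways, so auxiliary items and itemsets are introduced to penalize the unintended ones. Exchange arguments then bring an optimal solution into the intended form.

We represent the choice of an element by the choice of an *item* to delete, in a database so small that it does not matter where the deletion occurs. There are then no unintended modifications, and neither penalties nor exchange arguments are needed. The only outside fact used in this proof is the NP-hardness of Hitting Set for pairs, which is also the starting point of [2].

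Section 2 discusses earlier work. Section 3 defines the problems and proves their hardness. Section 4 treats sanitization without loss, and Section 5 concludes.

## 2 Related Work

Three problems are studied in [2], and we keep their numbering. PROBLEM 1 is a warm-up with no database, in which items are suppressed everywhere at once. Its hardness proof is already short, and we neither repeat nor invoke it. That proof does, however, take the Hitting Set instance itself as the family of sensitive itemsets, as ours will. PROBLEM 2 allows the deletion of transactions. PROBLEM 3, the main one, allows the deletion of items from transactions. The proof in [2] is the only earlier one we know for PROBLEM 3 as stated there.

The closest ideas in later work concern a single record. Menon and Sarkar [6], who study the loss of non-sensitive itemsets, use as an NP-hard subproblem the removal of the fewest items from one transaction so that it supports no sensitive itemset. Abul, Atzori, Bonchi and Giannotti [1] reduce Hitting Set to the analogous problem for one sequence. The link between sanitizing one record and hitting sets is therefore not ours. These single-record problems count deleted symbols, whereas PROBLEM 3 counts lost itemsets. What we add is that protecting the singletons makes the two counts agree, and that repeating the record handles every threshold.

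Gkoulalas-Divanis and Verykios [5] study algorithms for hiding itemsets without side effects, a goal related to that of Section 4. Bernardini et al. [3] prove hardness and inapproximability results for a different sanitization problem on strings.

## 3 Large Itemsets and Sanitization

We first fix the terminology and then give the two reductions. They are independent of each other, so a reader interested only in the main theorem may skip Theorem 1.

### 3.1 The Problem

Let $J$ be a finite set of *items*. An *itemset* is a subset of $J$. A *database* $D$ is a finite collection of *transactions*, each of which is an itemset with its own identifier. The *support* of an itemset is the number of transactions containing it. Given a positive integer $t$, an itemset is *large* if its support is at least $t$, and *small* otherwise.

An instance of either problem below consists of $J$, $t$, $D$ and two families of large itemsets: the non-sensitive family $A$ and the sensitive family $B$. A *solution* is a permitted modification of $D$ that makes every member of $B$ small. Its *cost* is the number of members of $A$ that become small.

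**PROBLEM 2:** Find a solution of minimum cost, when the permitted modifications are deletions of whole transactions.

**PROBLEM 3:** Find a solution of minimum cost, when the permitted modifications are deletions of items from individual transactions.

### 3.2 Hardness of Optimal Sanitization

Both reductions start from the following problem.

**HITTING SET (for pairs):** Given a finite set $S$ and a family $C$ of two-element subsets of $S$, find a smallest subset of $S$ that meets every member of $C$.

This is the Vertex Cover problem for the graph $(S,C)$, and it is NP-hard [4, problems GT1 and SP8].

**Theorem 1.** *PROBLEM 2 is NP-hard, even when $t=2$ and all members of $A$ and $B$ are singletons.*

*Proof.* The items are the elements of $S$ and a new item $b_x$ for each $x\in C$. For each $i\in S$, the database has the two transactions $\{i\}$ and
$$T_i=\{i\}\cup\{b_x : x\in C,\ i\in x\}.$$
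Let $t=2$, $A=\{\{i\}:i\in S\}$ and $B=\{\{b_x\}:x\in C\}$. All these itemsets have support exactly 2.

Given a solution, let $R$ be the set of $i\in S$ for which $\{i\}$ becomes small, so that the cost is $|R|$. For each $x=\{i,j\}\in C$, making $\{b_x\}$ small requires deleting $T_i$ or $T_j$, which puts $i$ or $j$ in $R$. Thus $R$ is a hitting set. Conversely, for any hitting set $R$, deleting the $T_i$ with $i\in R$ is a solution of cost $|R|$. An optimal solution therefore gives a smallest hitting set. □

We now prove the main theorem.

**Theorem 2.** *PROBLEM 3 is NP-hard. This holds for every fixed $t\ge1$, even when $D$ has exactly $t$ transactions, $A$ consists of singletons and $B$ consists of pairs.*

*Proof.* Given $(S,C)$, let $D$ consist of $t$ copies of $S$, and put
$$J=S,\qquad A=\{\{i\}:i\in S\},\qquad B=C.$$
Every itemset has support $t$, so this is a valid instance, and it has linear size.

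For any modification of $D$, let $R$ be the set of items deleted from at least one transaction. Every subset of $S$ can occur as $R$. An itemset remains large exactly when all $t$ transactions still contain it, that is, when it is disjoint from $R$. Hence the modification is a solution exactly when $R$ meets every member of $C$, and its cost is $|R|$. An optimal solution therefore gives a smallest hitting set. □

Table 1 compares this reduction with the original one.

| | Reduction in [2] | Reduction above |
|---|---|---|
| Threshold | $2$ | any fixed $t\ge1$ |
| Items | $4n$ | $n$ |
| Transactions | $2n$ | $t$ |
| Members of $A$ | $n+3m$, of four kinds | $n$ singletons |
| Members of $B$ | $m$ sets of size four | the $m$ given pairs |
| Preprocessing | removal of redundant elements | none |
| Exchange arguments | two | none |

*Table 1. The two reductions to PROBLEM 3, for an instance with $n$ elements and $m$ pairs.*

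The following notes are not needed for the theorem. They show that the proof survives three natural changes to the model.

*Note 1 (distinct transactions).* If transactions must differ as sets, give each copy of $S$ a new item of its own. The new items occur in no member of $A$ or $B$, so they affect neither feasibility nor cost.

*Note 2 (no containment between $A$ and $B$).* PROBLEM 3 allows a member of $A$ to lie inside a member of $B$, and this also happens in the reduction of [2]. It can be avoided by a device from [2, Proposition 1]. Add one new item $*$ to every transaction and take $A=\{\{i,*\}:i\in S\}$. A solution that never deletes $*$ is analyzed as before. A solution that deletes $*$ has cost $|S|$, and we map it to the hitting set $S$.

*Note 3 (protecting all non-sensitive itemsets).* Suppose that $A$ is not listed in the input, but is defined to consist of all nonempty large itemsets containing no member of $B$. In the instance of Theorem 2, a solution preserves exactly the $2^{|S|-|R|}-1$ nonempty subsets of $S\setminus R$, all of which lie in $A$. The optimal solutions are thus unchanged, and finding one is still NP-hard.

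## 4 Sanitization Without Loss

With more than $t$ copies of $S$, different items can survive in different groups of transactions. The same construction then expresses graph coloring. We use the fact that, for every fixed $q\ge3$, deciding whether a graph has a proper coloring with $q$ colors is NP-complete [4, problem GT4].

**Theorem 3.** *For every fixed $t\ge1$, it is NP-complete to decide whether an instance of PROBLEM 3 has a solution of cost zero. This holds even when $D$ has $t+2$ transactions, $A$ consists of singletons and $B$ consists of pairs.*

*Proof.* The modified database is a certificate, so the problem is in NP. Given a graph $(S,C)$, define $J$, $A$ and $B$ as in the proof of Theorem 2, and let $D$ consist of $t+2$ copies of $S$. Call each set of $t$ transaction identifiers a *color*. There are $q=\binom{t+2}{t}\ge3$ colors.

Given a solution of cost zero, color each $i\in S$ by any $t$ transactions that still contain it. If both elements of a pair in $C$ had the same color, that pair would still be large. So the coloring is proper.

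Conversely, given a proper coloring, keep each item in exactly the transactions of its color. Every singleton then has support $t$. Two different colors share fewer than $t$ transactions, so every pair in $C$ is small. This is a solution of cost zero. □

An algorithm with a multiplicative approximation guarantee must return a solution of cost zero whenever one exists. Hence, unless P = NP, no polynomial-time algorithm approximates the minimum cost in PROBLEM 3 within any finite factor.

## 5 Concluding Remarks

Optimal sanitization by item deletion is hard because it contains Hitting Set directly. At the threshold $t=2$ used in [2], two transactions suffice to show this, and four suffice to rule out any multiplicative approximation of the loss unless P = NP.

Our instances of PROBLEM 3 have few transactions, each of them long. They do not address databases with short transactions, and as worst-case instances they say nothing against the practical use of heuristics such as the one in [2].
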